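# The Single Road GPS: Learning a Map Exactly Takes Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the complexity of computing the $(k,m)$-*segment mean* of Feldman, Sung and Rus. This is the least-squares fit to a discrete-time signal of $n$ points in $\mathbb{R}^d$ by $k$ linear pieces that travel along only $m$ straight roads. For constant $m$ and $d$, either constraint alone gives a polynomial-time problem. We show that the two together do not, unless the Exponential Time Hypothesis (ETH) fails.

We give an exact algorithm that takes $n^{O(md\log k)}$ time. Under ETH, this exponent is optimal up to an absolute constant, simultaneously for all $m\ge1$, $d\ge2$ and sufficiently large $k\ge(md)^4$. Even for one road in the plane, the problem is then neither polynomial-time solvable nor NP-hard.

Our main tool is a uniformly sampled signal whose good segmentations are the paths of an arbitrary layered graph, and whose roads tilt according to the weights on the path.

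**General Terms:** Algorithms, Theory

**Keywords:** Line Simplification, Trajectory Clustering, Parametric Shortest Paths, Lower Bounds

## 1. INTRODUCTION

A GPS trace is redundant in two ways. It consists of few stretches of steady motion, and these stretches reuse few roads. Feldman, Sung and Rus [7] captured both properties in the $(k,m)$-segment mean, and proposed approximations and a local-search heuristic for it.

We ask whether approximation is needed when the map is tiny: *if the number of roads and the dimension are constant, can the optimum be computed in polynomial time?*

The first case is a vehicle on a single straight road in the plane. The optimal road passes through the centroid of the signal, so only its angle is unknown. Given the angle, dynamic programming finds the best motion. We show that finding this one angle is as hard as finding a clique of size $\Theta(\log k)$. More generally, each of the $m(d-1)$ angles of a map contributes $\Theta(\log k)$ to the exponent of the running time.

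## 2. THE OPTIMIZATION PROBLEMS

### 2.1 Few Pieces or Few Roads

With $k$ pieces and no restriction on roads we obtain the $k$-segment mean, which is solved by Bellman's dynamic program [3]. With $m$ roads and no restriction on pieces we obtain least-squares clustering by $m$ lines. This takes $n^{O(md)}$ time, by enumerating the possible assignments of points to their nearest lines.

### 2.2 Few Pieces on Few Roads

The $(k,m)$-segment mean imposes both constraints. Following Definition 6.4 of [7], we restrict only the geographical image of the motion. A piece may use any part of a road at any speed, and consecutive pieces need not be connected.

## 3. RELATED WORK

### 3.1 Signal Clustering

For the exact problem, [7] quotes a running time of $n^{O(mk)}$. It also states a $(1+\varepsilon)$-approximation in $n^{O(m)}$ time for constant $\varepsilon$. Its coresets were developed further in [14].

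Gionis and Mannila [9] introduced the version with constant pieces and proved it NP-hard when the number of patterns is part of the input. Bentert et al. [4] proved that clustering by $m$ lines, our case $k=n$, has no $n^{o(m)}$-time algorithm under ETH. These lower bounds require $m$ to grow. We know of no earlier superpolynomial lower bound for constant $m$ and $d$.

### 3.2 Parametric Shortest Paths

Gusfield [10] showed by divide and conquer that $N^{O(\log N)}$ shortest paths suffice for an $N$-vertex graph whose weights depend linearly on one parameter. Bounds for more parameters appear in [1, 8], and an application to non-convex optimization in [13]. Our algorithm adapts this method.

Carstensen [5], Mulmuley and Shah [12], and Gajjar and Radhakrishnan [8] constructed graphs with $N^{\Omega(\log N)}$ parametric shortest paths. The auxiliary graph of Section 8 borrows their recursive layout, with digits at separated scales and weights that multiply a digit by a height. Variance is used to penalize unwanted paths in [8]. A large number of candidate paths does not itself imply hardness. Moreover, those constructions choose edge weights freely, whereas all our costs must be regression errors of one signal.

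## 4. SIGNALS THAT ENCODE GRAPHS

We represent each vertex and edge of a layered graph by a bump of five samples. Three mechanisms connect the graph to the fitting cost.

**Selection.** The budget of pieces suffices to fit the center of exactly one bump per layer. The other bumps are orthogonal to linear functions, so they do not affect the fit.

**Consistency.** A long piece joins the remainders of two consecutive selected bumps. Its error is smaller when the two bumps are incident in the graph.

**Tilt.** Selected bumps pull their roads sideways. Rotating a road saves an amount proportional to the squared norm of its total pull. This couples distant parts of the signal.

## 5. OUR RESULTS

Coordinates are rational, and running times omit a factor polynomial in their bit length. Logarithms are to base 2, and $k\ge2$.

**An exact algorithm.** The $(k,m)$-segment mean can be computed in $n^{O(md\log k)}$ time (Theorem 7.1).

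**A matching lower bound.** Under ETH, the exponent must be $\Omega(md\log k)$ for $d\ge2$ and sufficiently large $k\ge(md)^4$ (Theorem 10.1).

**One road in the plane.** For $m=1$ and $d=2$, the problem is W[1]-hard in $k$ and has no $n^{o(\log n)}$-time algorithm under ETH (Theorem 10.2).

The lower bounds concern exact solutions, so they are compatible with the approximations in [7].

## 6. PROBLEM STATEMENT

A *signal* is a sequence $P=(p_1,\dots,p_n)$ in $\mathbb{R}^d$, where $p_t$ is sampled at time $t$. We assume $m\le k\le n$.

**DEFINITION 6.1 ($(k,m)$-SEGMENT MEAN).** *A* plan *for an interval of times is a partition into intervals, called* pieces, *each labeled by a road in $\{1,\dots,m\}$. A $(k,m)$-segment is a function $f:\{1,\dots,n\}\to\mathbb{R}^d$ for which there are lines $M_1,\dots,M_m$ and a plan with at most $k$ pieces, such that on each piece labeled $j$, $f$ is affine with values in $M_j$. A $(k,m)$-segment mean minimizes $\sum_t\|p_t-f(t)\|^2$.*

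Equivalently, the segments traced by the pieces can be covered by $m$ segments.

Let $\Pi_I$ be the orthogonal projection onto affine functions on an interval $I$. For a partition $\sigma$, let $\Pi_\sigma$ apply it to every piece. Suppose $I$ has $N\ge2$ samples and center $\bar t$. For $z\in\mathbb{R}^I$ put $S_0=\sum z_t$ and $S_1=\sum(t-\bar t)z_t$. Then

$$\|\Pi_Iz\|^2=\frac{S_0^2}{N}+\frac{12S_1^2}{N^3-N},\qquad \operatorname{slope}(\Pi_Iz)=\frac{12S_1}{N^3-N}.\tag{1}$$

The entries of $\Pi_I$ are at most $4/N$ in absolute value, also when $N=1$. Hence

$$\|\Pi_Iz\|_\infty\le4\|z\|_\infty,\qquad \|\Pi_Iz\|^2\le4\|z\|_1^2/N.\tag{2}$$

Fix a plan with partition $\sigma$ and labels $j(t)$, and let $\hat p=\Pi_\sigma P$. The projection of an affine motion onto a line is affine. So, by Pythagoras, the least cost of the plan on given lines is

$$\sum_t\|p_t-\hat p_t\|^2+\sum_t\operatorname{dist}^2(\hat p_t,M_{j(t)}).\tag{3}$$

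We call the second sum the *road loss*. The least loss of road $j$ is the trace minus the largest eigenvalue of the centered scatter matrix of the points $\hat p_t$ labeled $j$. It therefore suffices to find an optimal plan.

## 7. EXACT ALGORITHM

Write $M_j=o_j+\mathbb{R}u_j$ with $\|u_j\|=1$, so that $\operatorname{dist}^2(p,M_j)=\|p-o_j\|^2-\langle p-o_j,u_j\rangle^2$. Then (3) assigns to each plan a polynomial of degree at most 4 in $\theta=(o_j,u_j)_j$. We consider these polynomials on all of $\mathbb{R}^{2md}$.

A *table of order $i$* assigns to every interval $I$ a plan $T[I]$ with at most $i$ pieces. It is *optimal at $\theta$* if every entry minimizes the polynomial at $\theta$ among such plans. We use three operations, in which a split of $I$ into consecutive parts $I',I''$ may leave a part empty.

- DOUBLE$(T)$ lists, for every $I$, the concatenations of $T[I']$ and $T[I'']$.
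- EXTEND$(T)$ lists, for every $I$, the plans consisting of $T[I']$ followed by $I''$ as one piece with any label.
- REFINE forms the differences of all pairs of polynomials in the same list. For each sign vector that these differences attain, it outputs a table containing a minimum of every list.

We use the following fact [2, Chapter 13]. The sign vectors attained by $s$ rational polynomials of degree at most 4 in $D$ variables number $(s+2)^{O(D)}$, and can be listed in $(s+2)^{O(D)}$ time.

**Algorithm 1: EXACT-MEAN$(P,k,m)$**

> **Input:** A signal $P$ and integers $k\ge m\ge1$.
> **Output:** An optimal plan.
>
> 1. Let $\mathcal T$ be the output of REFINE on the lists of one-piece plans.
> 2. For each binary digit of $k$ after the leading one, from left to right:
>    - Set $\mathcal T\leftarrow\bigcup_{T\in\mathcal T}$ REFINE(DOUBLE$(T)$).
>    - If the digit is 1, set $\mathcal T\leftarrow\bigcup_{T\in\mathcal T}$ REFINE(EXTEND$(T)$).
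> 3. Fit optimal lines to $T[\{1,\dots,n\}]$ for each $T\in\mathcal T$, and return the cheapest plan.

**THEOREM 7.1.** *Algorithm 1 computes an optimal plan in $n^{O(md\log k)}$ time.*

PROOF. Running time: There are $O(\log k)$ rounds. Each call to REFINE involves $n^{O(1)}$ polynomials, so each round multiplies $|\mathcal T|$ by at most $n^{O(md)}$. A comparison in Step 3 involves $2m$ algebraic numbers of degree at most $d$. By Liouville's inequality, it is decided by computing $d^{O(m)}$ times polynomially many bits.

Correctness: A plan with at most $2i$ pieces splits into two plans with at most $i$ pieces. A plan with at most $i+1$ pieces splits into one with at most $i$ pieces and a last piece. By induction, for every $\theta$ some table in $\mathcal T$ is optimal at $\theta$ for the current order. The final order is $k$. Now take $\theta$ to describe the lines of a $(k,m)$-segment mean. □

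## 8. FROM CLIQUES TO PATHS

A *layered graph* of depth $h$ and width $W$ has vertex layers $V_0,\dots,V_h$ with $|V_0|=|V_h|=1$. Edges go from one layer to the next, and each layer has at most $W$ vertices and $W$ outgoing edges. A *path* runs from $V_0$ to $V_h$, and we assume that one exists. Edges have weights $a_e\in\mathbb{Z}$ and $b_e\in\mathbb{Z}^D$. Writing $a(\pi),b(\pi)$ for their sums along a path, define

$$\operatorname{val}(\pi)=a(\pi)-\|b(\pi)\|^2.$$

**LEMMA 8.1.** *Let $\Gamma$ be a graph on $\{1,\dots,q\}$, and let $r=DL\ge2$ for positive integers $D,L$. In $(rq4^L)^{O(1)}$ time we can construct a layered graph of depth $h\le r^24^L$ and width $O(Lq^2)$ whose minimum value is $0$ if $\Gamma$ has an $r$-clique, and at least $1$ otherwise. Its weights have $(r\log(2q))^{O(1)}$ bits.*

PROOF. There are $r$ variables $(c,i)$, with coordinate $c\le D$ and level $i\le L$. The vertices of a layer are the *heights* $0,\dots,(L+1)q$, except that the first and last layers contain only 0. A *step* $(c,i)^\pm$ is a layer of edges that adds or subtracts any *digit* in $\{1,\dots,q\}$. Define sequences of steps by

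$$w_{c,0}=\text{empty},\qquad S^\pm_{c,i}=w_{c,i-1}\,(c,i)^\pm\,w_{c,i-1},\qquad w_{c,i}=S^+_{c,i}S^-_{c,i}.$$

Then $S^\pm_{c,i}$ has $(4^i-1)/3$ steps. Our graph concatenates the *tests* $S^+_pS^+_{p'}S^-_{p'}S^-_p$ over all unordered pairs of distinct variables $p,p'$. For each $j<i$, every step of $(c,i)$ is immediately preceded and followed by a copy of $w_{c,j}$.

A variable is *constant* on a path if all its steps use the same digit. Every assignment of digits to the variables gives a path, since its heights remain in range.

For a path, let $\mu_{c,i}$ and $\nu_{c,i}$ be the average digit and average squared digit over the steps of $(c,i)$. For $j<i$, consider one such step and the copies of $w_{c,j}$ just before and after it. Let $(x_1,t_1)$ and $(x_2,t_2)$ be the starting height and digit of the step $(c,j)^+$ in these two copies. Let $Y_{c,i,j}$ be the average of $\pm(x_2t_2-x_1t_1)$ over the steps $(c,i)^\pm$. All these averages are sums of edge weights along the path.

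Suppose $(c,1),\dots,(c,j)$ are constant. Then a copy of $w_{c,j}$ ends at its initial height, and its step $(c,j)^+$ starts at that height. So $x_1,x_2$ are the heights before and after the step $(c,i)^\pm$, and $t_1=t_2=\mu_{c,j}$. This gives $Y_{c,i,j}=\mu_{c,i}\mu_{c,j}$. On any path, $|Y_{c,i,j}-\mu_{c,i}\mu_{c,j}|\le3Lq^2$.

Put $\epsilon=1/(12hL^3q^2)$ and choose edge weights such that

$$b(\pi)_c=\sum_i\epsilon^i\mu_{c,i},\qquad a(\pi)=\sum_c\Big(\sum_i\epsilon^{2i}\nu_{c,i}+2\sum_{j<i}\epsilon^{i+j}Y_{c,i,j}\Big).$$

Coordinate $c$ contributes

$$\sum_i\epsilon^{2i}(\nu_{c,i}-\mu_{c,i}^2)+2\sum_{j<i}\epsilon^{i+j}(Y_{c,i,j}-\mu_{c,i}\mu_{c,j})$$

to the value. This is zero if its variables are constant. Otherwise, let $j_0$ be the first non-constant level. Its variance is at least $1/(2h)$, and the terms with $j<j_0$ vanish. The contribution is thus at least $\epsilon^{2j_0}\big(1/(2h)-3L^3q^2\epsilon\big)>0$.

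Finally, consider the middle step of $S^+_{p'}$ in each test. Add 1 to $a_e$ for each of its edges, unless the starting height and the digit are adjacent vertices of $\Gamma$. When all variables are constant, these two numbers are the digits of $p$ and $p'$. Hence all values are nonnegative, and zero is attained exactly when $\Gamma$ has an $r$-clique. Multiply $b$ by a common denominator of the weights, and $a$ by its square. □

## 9. FROM PATHS TO SIGNALS

**THEOREM 9.1.** *Let $m\ge1$ and $d\ge2$. Given a layered graph of depth $h$ and width $W$ with $D=m(d-1)$, we can construct in polynomial time a signal of $n=O((mhW)^8)$ points in $\mathbb{R}^d$, an integer $k=O(mh)$, and rationals $K$ and $\kappa>0$, such that the cost $\mathrm{OPT}$ of its $(k,m)$-segment mean satisfies*

$$\big|\mathrm{OPT}-K-\kappa\min_\pi\operatorname{val}(\pi)\big|\le\kappa/4.$$

*The bit length of the coordinates is polynomial in $m$, $d$, $\log n$ and the bit length of the weights.*

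### 9.1 The Signal

Write $b_e=(b_e^1,\dots,b_e^m)$ with $b_e^j\in\mathbb{Z}^{d-1}$. Replace each edge $e$ by a chain with inner vertices $v_{e,1},\dots,v_{e,m}$. The first edge of the chain inherits $a_e$, and the others have $a$-weight zero.

The vertices and edges of the new graph are called *states*. They form $Z=2(m+1)h+1$ layers, alternating between vertices and edges. Number each layer starting from 1. For a vertex, let $\mathrm{in}(s)=\mathrm{out}(s)$ be its number. For an edge, let $\mathrm{in}(s)$ and $\mathrm{out}(s)$ be the numbers of its first and second endpoints. The *road* of $v_{e,j}$ is $j$, and the road of every other state is 1.

Let $C_0$ be a sufficiently large even constant. The constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ below do not depend on it. Put

$$\Lambda=C_0ZW,\qquad\delta=\Lambda^{-1},\qquad H=\Lambda^{-3},\qquad\ell=\Lambda^7,$$

$$n=(Z+1)\ell+2m,\qquad k=2Z+1+m.$$

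With $B=n+\sum_e(|a_e|+\|b_e\|_1)$, put

$$X=B^2,\qquad\eta=\frac1{2X^2},\qquad\zeta=\frac1{\ell^3B},\qquad\kappa=\eta\zeta^2.$$

Let $Q_j$ rotate the first two coordinates by $2\arctan((j-1)/\ell)$. This matrix is rational. The directions $u_j=Q_je_1$ are at angles at least $1/\ell$ from one another, and at most $2m/\ell$ from $u_1=e_1$.

**Body.** The signal begins with $Z+1$ *stretches* of $\ell$ samples. Its baseline is $\chi_te_1$, where $\chi=0$ on odd stretches and $\chi=H$ on even ones. For $i\le Z$, *zone* $i$ consists of the last $200W$ samples of stretch $i$. Divide it into slots of 200 samples, and give each state of layer $i$ its own slot.

Put $\alpha_s=1+\delta\,\mathrm{in}(s)$ and $\beta_s=1+\delta\,\mathrm{out}(s)$. To the first five samples of the slot of $s$, add the *bump*

$$\big(\ \phi_s,\quad\alpha_se_1-\phi_s,\quad-(2\alpha_s+\beta_s)e_1-\phi_s,\quad(\alpha_s+2\beta_s)e_1+\phi_s,\quad-\beta_se_1\ \big).$$

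Its first two samples are its *head*, the next two its *core*, and the last its *tail*. It is a combination of $(0,1,-2,1,0)$, $(0,0,1,-2,1)$ and $(1,-1,-1,1,0)$. Hence every complete bump is orthogonal to affine functions of time.

The vectors $\phi_s=\gamma_se_1+\phi_s^\perp$, with $\phi_s^\perp\perp e_1$, are chosen in Section 9.3. They will satisfy

$$|\gamma_s|\le4\delta W,\qquad\|\phi_s^\perp\|\le7m/\ell,\qquad\phi_s^\perp=0\ \text{ for edges}.\tag{4}$$

Vertices lie in odd stretches. So the signal on the core of a vertex $v$ is $(-c_v,c_v)$, where $c_v=3\alpha_ve_1+\phi_v$.

**Pins.** The signal ends with the $2m$ samples $Xu_1,-Xu_1,\dots,Xu_m,-Xu_m$.

### 9.2 Selection and Consistency

Assume (4). Write the body as $xe_1+y$, where $y\perp e_1$ and $x=\chi+g$. Then $\|g\|^2$ and $\|g\|_1$ are $O(ZW)$, and $\|y\|^2=O(ZWm^2/\ell^2)$.

For a partition $\sigma$ of the body, let $R(\sigma)=\|x-\Pi_\sigma x\|^2$. A *selection* $(s_1,\dots,s_Z)$ is a partition consisting of the core of one state $s_i$ from each zone, together with the $Z+1$ remaining intervals, called *long pieces*.

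**LEMMA 9.2.** *If $\sigma$ has at most $2Z+1$ pieces and $R(\sigma)\le\|g\|^2-18Z+1$, then $\sigma$ is a selection.*

PROOF. Let $g^0$ be obtained from $g$ by replacing each bump with $(0,1,-3,3,-1)$. An interval $I$ contains at most two incomplete bumps, so $\|\Pi_Ig\|^2=\|\Pi_Ig^0\|^2+O(\delta W)$.

For a core, $\|\Pi_Ig^0\|^2=18$. For any other interval it is at most 10. Indeed, if $I$ meets two bumps, then (2) bounds it by $4\cdot16^2/195$. Otherwise, one of the following holds.

- $I$ contains no complete core. Then $g^0$ has squared norm at most 10 on $I$.
- $I$ contains all four nonzero samples of a bump. Then the projection is zero.
- The nonzero samples in $I$ are $(1,-3,3)$ or $(-3,3,-1)$. Any affine fit has error at least $100/6$ on them, so the projection has squared norm at most $19-100/6$.

Next, $\|\chi-\Pi_\sigma\chi\|\le\sqrt{R(\sigma)}+\|g\|=O(\sqrt{ZW})$. A piece containing the midpoints of two consecutive stretches would contribute $\Omega(H^2\ell)=\Omega(C_0ZW)$ to the square of this norm. So the $Z+1$ midpoints lie in distinct pieces, which we call *anchors*. An anchor either meets no bump or has length at least $\ell/4$. By (2), it contributes $O(1/\ell)$ to $\|\Pi_\sigma g\|^2$.

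Also by (2), $\|\chi-\Pi_\sigma\chi\|_\infty\le5H$. Expanding the square gives

$$R(\sigma)\ge\|g\|^2-\|\Pi_\sigma g\|^2-O(HZW).$$

Since $Z\delta W=1/C_0$, the at most $Z$ non-anchors satisfy $\sum_I\|\Pi_Ig^0\|^2\ge18Z-2$. Hence there are exactly $Z$ of them, and all are cores.

Cores are not adjacent to one another or to the ends of the body. So cores and anchors alternate, and the $i$th core lies in zone $i$. □

The *nominal labels* of a selection put each long piece on road 1, each core on the road of its state, and the $j$th pair of pins on road $j$. Let $F(\sigma)$ be the cost (3) with these labels and the lines $\mathbb{R}u_j$. For a state $s$ of road $j$, let $E(s)$ be the sum of the squared inner products of $u_j$ with the two core entries of its bump.

**LEMMA 9.3.** *Every selection satisfies*

$$F(\sigma)=K+\sum_{i=1}^ZU(s_i)+\sum_{i=1}^{Z-1}T(s_i,s_{i+1}),\tag{5}$$

*where:*

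1. *$K=\|g\|^2+\|y\|^2-18Z+O(1/\ell)$ does not depend on the selection.*
2. *$U(s)=18-E(s)+O(H)$, and the last term does not depend on any vector $\phi$.*
3. *$T(s,s')=2\delta^2(\mathrm{out}(s)-\mathrm{in}(s'))^2/\ell+O(HW/\ell)$. It depends on the vectors $\phi$ only through $\gamma_{s'}$, and is quadratic in it.*

*On each long piece, the slope of $\Pi_\sigma x$ lies in $[5/\ell^2,13/\ell^2]$. It depends on the vectors $\phi$ only through the $\gamma$ of the following state.*

PROOF. Let $J_i$ be the long piece after $s_i$, and let $J_0$ be the first long piece. On $J_i$, let $\xi$ be $\chi$ minus its value on stretch $i+1$. Thus $\xi=\pm H$ on the $O(W)$ samples of $J_i$ in zone $i$, and $\xi=0$ elsewhere. With all vectors restricted to $J_i$, the cost of this piece is

$$\|y\|^2+\|g\|^2+\big(2\langle g,\xi\rangle+\|\xi\|^2\big)-\|\Pi_{J_i}(g+\xi)\|^2.$$

The term in parentheses is zero for $i=0$. Otherwise call it $\omega(s_i)$. Only the tail of $s_i$ contributes to its inner product, so $\omega(s_i)$ is $O(H)$ and independent of the vectors $\phi$. The cost of a core is the squared norm of its bump entries minus $E(s_i)$.

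Suppose $J_i$ lies between $s$ and $s'$. Its length is $\ell+O(W)$. Apart from complete bumps, it contains the tail of $s$ and the head of $s'$. For $g+\xi$ we therefore have

$$S_0=\alpha_{s'}-\beta_s+O(HW),\qquad S_1=\tfrac\ell2\big(\alpha_{s'}+\beta_s+O(HW)\big).$$

By (1),

$$\|\Pi_{J_i}(g+\xi)\|^2=\frac{6(\alpha_{s'}^2+\beta_s^2)-2(\alpha_{s'}-\beta_s)^2+O(HW)}{\ell}.$$

Define

$$U(s)=18-E(s)+\omega(s)-\frac{6(\alpha_s^2+\beta_s^2)}\ell,\qquad T(s,s')=\frac{6(\alpha_{s'}^2+\beta_s^2)}\ell-\|\Pi_{J_i}(g+\xi)\|^2.$$

Summing over the pieces gives (5). The remaining boundary terms are $O(1/\ell)$. They do not depend on the selection, because the first and last zones each contain one state.

The slopes follow from (1) and the estimate of $S_1$, omitting $\beta_s$ for $J_0$ and $\alpha_{s'}$ for $J_Z$. □

### 9.3 Writing the Weights

The error terms in Lemma 9.3 are much larger than $\kappa$. However, each edge state has a private parameter, which can cancel them along every path at once. Let $\tau=\kappa/(10Z)$. For a vertex $v$ of road $j$, write $c_v=\rho_vu_j+w_v$ with $w_v\perp u_j$. Choosing $\rho_v$ and $w_v$ determines $\phi_v$.

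**Step 1: Vertices.** Since $E(v)=2\rho_v^2$, we can choose a rational $\rho_v=3+O(H)$ with $|U(v)|\le\tau$.

**Step 2: The weights $b$.** Set $w_v=0$ for the original vertices. For $v=v_{e,j}$ with $j\ge2$, set

$$w_v=\zeta\,Q_j(0,b_e^j)/(2\rho_v).\tag{6}$$

Now $\gamma_v$ is determined for every vertex, because the remaining $w_v$ are orthogonal to $e_1$. It equals $-3\delta\,\mathrm{in}(v)+O(H)$, in accordance with (4).

A chain vertex $v_{e,j}$ has a unique incoming edge. Let $\mu_{e,j}$ be the slope of the fit to $x$ on the long piece between them. By Lemma 9.3, it is already determined. For $v=v_{e,1}$, define $w_v$ by

$$(2\rho_v-\mu_{e,1})\,w_v-\sum_{j\ge2}\mu_{e,j}\,\phi^\perp_{v_{e,j}}=\zeta\,(0,b_e^1).\tag{7}$$

In all cases $\|w_v\|=O(m^2/\ell^3)\le\ell^{-2}$, and (4) holds for vertices.

**Step 3: The weights $a$.** For each edge state $e=(v,v')$, choose $\gamma_e$ such that

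$$\big|U(e)+T(v,e)+T(e,v')-\kappa a_e\big|\le\tau.\tag{8}$$

The expression is a quadratic in $\gamma_e$ and involves no other undetermined parameter. For $|\gamma_e|\le4\delta W$ it equals

$$18-(2\alpha_e+\beta_e+\gamma_e)^2-(\alpha_e+2\beta_e+\gamma_e)^2+O(H).$$

It is positive at $-4\delta W$ and negative at $4\delta W$. Bisection finds a suitable rational in $O(\log(1/\tau))$ steps.

This completes the construction, within the claimed time and bit length. Every state now has $|U(s)|=O(HW/\ell)$. Since $ZHW=\delta^2/C_0$, Lemma 9.3 gives

$$\begin{aligned}&|F(\sigma)-K-\kappa a(\pi)|\le\kappa/10&&\text{if }\sigma\text{ selects a path }\pi,\\&F(\sigma)\ge K+\delta^2/\ell=K+\Lambda^{-9}&&\text{for every other selection.}\end{aligned}\tag{9}$$

### 9.4 Tilting the Roads

**LEMMA 9.4.** *Let $\sigma$ select a path $\pi$, with nominal labels. Its road loss on the lines $\mathbb{R}u_j$ is $O(Z/\ell^4)$. Its cost on optimal lines is within $\kappa/4$ of $K+\kappa\operatorname{val}(\pi)$.*

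PROOF. On a long piece followed by $s$, the sequence $y$ has $S_0=0$ and $S_1=-\phi_s^\perp$. On the last long piece both vanish. So each long piece has road loss $O(m^2/\ell^5)$. A vertex core has loss $2\|w_v\|^2\le2\ell^{-4}$, and the other pieces have none. This proves the first claim.

For the samples on road $j$, write $Q_j^{\top}\hat p_t=(r_t,z_t)$ with $z_t\in\mathbb{R}^{d-1}$. Then $\sum z_t=0$ on every piece. We claim that

$$\psi:=\sum_tr_tz_t=\zeta\,b^j(\pi).$$

In the original coordinates, a vertex core contributes $2\rho_vw_v$, while edge cores and pins contribute zero. For $j\ge2$ the claim follows from (6). For $j=1$ we must also count the long pieces. The one before $v_{e,j'}$ contributes $\sum_t(\Pi_\sigma x)_ty_t=-\mu_{e,j'}\phi^\perp_{v_{e,j'}}$, and those not followed by a chain vertex contribute zero. The claim then follows from (7).

In the rotated coordinates, the centered scatter matrix of road $j$ is thus

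$$\begin{pmatrix}A&\psi^\top\\\psi&\Sigma\end{pmatrix},\qquad\frac1\eta\le A\le\frac1\eta+n.$$

Here the pins contribute $2X^2=1/\eta$, and the body has squared norm at most $n$. The loss on $\mathbb{R}u_j$ is $\operatorname{tr}\Sigma\le1$. Also $\|\psi\|\le1$, so the largest eigenvalue $\lambda$ lies in $[A,A+1]$. By the Schur complement, moving to the optimal line saves exactly

$$\lambda-A=\psi^\top(\lambda I-\Sigma)^{-1}\psi=\eta\|\psi\|^2\big(1+O(\eta n)\big).$$

The total saving over all roads is $\kappa\|b(\pi)\|^2+O(\kappa/B)$. Combine this with (9). □

PROOF OF THEOREM 9.1. By Lemma 9.4, $\mathrm{OPT}\le K+\ell^{-2}\le\Lambda$. It suffices to show that an optimal solution selects a path and uses the nominal labels, up to renaming the roads.

*The partition.* Any three consecutive samples that include a pin have a second difference of norm at least $X/2$. So a piece containing a pin has at most two samples. At most one pin shares a piece with the body, and hence at least $m$ pieces consist only of pins.

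The induced partition $\sigma$ of the body has at most $2Z+1$ pieces, and $R(\sigma)\le\mathrm{OPT}$. By Lemma 9.2 it is a selection. Its last piece is long, so the pins form exactly the $m$ intended pairs. Furthermore,

$$F(\sigma)\le R(\sigma)+\|y\|^2+2Z\ell^{-4}\le K+O(\Lambda^{-11}).$$

By (9), $\sigma$ selects a path.

*The labels.* Each pin is within $\sqrt\Lambda$ of its road. The road of the $j$th pair therefore makes an angle $O(\sqrt\Lambda/X)\le1/(10\ell)$ with $u_j$. These $m$ roads are distinct, and we number them accordingly.

Consider a piece of the body with $N$ samples, on which $\hat p$ has velocity $V$. On a line at angle $\vartheta$ to $V$, its road loss is at least

$$\tfrac1{12}(N^3-N)\|V\|^2\sin^2\vartheta\ \ge\ \ell^{-1}\sin^2\vartheta.$$

The inequality is immediate for cores, and follows from Lemma 9.3 for long pieces.

The angle between $V$ and its nominal direction is $O(m/\ell^2)$. For cores this follows from $\|w_v\|\le\ell^{-2}$. For long pieces, the slope of the fit to $y$ is $O(m/\ell^4)$, while that of the fit to $x$ is at least $5/\ell^2$.

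A non-nominal label thus gives $\vartheta\ge1/(2\ell)$ and road loss $\Omega(\ell^{-3})$. This exceeds the total nominal loss $O(Z/\ell^4)$. The first sum in (3) does not depend on the labels or lines, so such a solution is not optimal. □

## 10. LOWER BOUNDS

ETH states that 3-SAT on $\nu$ variables has no $O(2^{s\nu})$-time algorithm for some $s>0$. It implies the same statement, with another constant $s_0>0$, for 3-coloring a graph on $\nu$ vertices [6, 11].

We use the standard reduction from 3-coloring to $r$-Clique [6, Chapter 14]. Divide the vertices into $r$ nearly equal groups, create a vertex for each proper coloring of a group, and join compatible colorings of different groups. The new graph has $q\le r\,3^{\lceil\nu/r\rceil}$ vertices.

Together, Lemma 8.1 and Theorem 9.1 reduce $r$-Clique, for $r=m(d-1)L$, to the $(k',m)$-segment mean with

$$k'=O(mr^24^L),\qquad n=(rq4^L)^{O(1)}.\tag{10}$$

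The reduction also takes $(rq4^L)^{O(1)}$ time. A clique exists exactly when $\mathrm{OPT}\le K+\kappa/2$. Given an optimal plan, we can check this in polynomial time.

**THEOREM 10.1.** *Assume ETH. There are absolute constants $c>0$ and $k_0$ with the following property. For every fixed $m\ge1$, $d\ge2$ and $k\ge\max\{k_0,(md)^4\}$, no algorithm computes $(k',m)$-segment means in $\mathbb{R}^d$ for all $m\le k'\le k$ in $O(n^{c\,md\log k})$ time.*

PROOF. Take $L=\lfloor(\log k)/16\rfloor$. By (10), $k'=O(k^{7/8}\log^2k)$. For large $k_0$ we have $k'\le k$ and $r\ge(md\log k)/64$.

Since $r$ is fixed, $q=O(3^{\nu/r})$. The signal length and construction time are $O(3^{C\nu/r})$ for an absolute constant $C$, and the bit length is polynomial in $\nu$. The assumed algorithm would decide 3-colorability in time

$$\big(3^{C\nu/r}+3^{64cC\nu}\big)\,\nu^{O(1)}.$$

This is $O(2^{s_0\nu})$ when $c$ is small enough and $k_0$ is large enough. □

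**THEOREM 10.2.** *Computing the $(k,1)$-segment mean in the plane is W[1]-hard with parameter $k$. Under ETH it has no $n^{o(\log n)}$-time algorithm, even for coordinates of $\log^{O(1)}n$ bits, and it is not NP-hard.*

PROOF. Here $r=L$, so (10) is a parameterized reduction from the W[1]-hard problem Clique [6].

Taking $L=\lceil\sqrt\nu\,\rceil$ gives $n=2^{\Theta(\sqrt\nu)}$ and bit length $\nu^{O(1)}$. An $n^{o(\log n)}$-time algorithm would then decide 3-colorability in $2^{o(\nu)}$ time.

Finally, NP-hardness together with Theorem 7.1 would give a quasi-polynomial algorithm for 3-SAT. □

## 11. CONCLUSION

Under ETH, the exact $(k,m)$-segment mean takes $n^{\Theta(md\log k)}$ time for $d\ge2$ and sufficiently large $k\ge(md)^4$. Limiting the number of pieces thus multiplies the exponent $O(md)$ of clustering by lines by an unavoidable factor of $\log k$, already for one road in the plane. Our hard signals rely on very small differences in cost. It remains open whether random sensor noise makes the exact problem solvable in expected polynomial time for constant $m$ and $d$.
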